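# An Iterated-Logarithm Law for the Memory of Line-Search Metadetectors in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—A line-search metadetector inspects a batch of queries and looks for a few nearly collinear ones among dummies. An attacker can answer by spreading the search over several batches. We determine how much the metadetector must then remember from one batch to the next. We use the Gaussian model of Tondi, Comesaña-Alfaro, Pérez-González and Barni, with the two endpoints submitted first and the other aligned queries rescaled to the honest power. Like their covariance-based tests, our metadetectors ignore the component along the watermark. Suppose that $K$ aligned queries are hidden in $T\ge K-1$ batches of $N$ queries, with $T-K$ fixed and $N$ proportional to the dimension $L$. The memory necessary and sufficient for vanishing errors is $(1+o(1))(1+2/\mathrm{SNR})(T-K+2)\,N\log^{(K-2)}N$ nats, provided the iterated logarithm $\log^{(K-2)}N$ diverges. Each additional aligned query thus applies one more logarithm to the cost per query. This saving disappears when $N$ is exponential in $L$: for every fixed $K$ and finite SNR, order $NL$ nats are then necessary.**

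***Index Terms*—Adversarial signal processing, oracle attacks, metadetection, memory lower bounds, needle problem.**

## I. Introduction

An oracle attack learns the decision region of a binary detector by querying it repeatedly. The standard attacks on watermark detectors locate boundary points by line searches [4], [5], and so leave nearly collinear vectors in the query record. A second detector, the *metadetector*, can watch for this trace [2].

### A. Metadetection across batches

Tondi, Comesaña-Alfaro, Pérez-González and Barni [1] study an attacker who hides one line search among dummy queries in a batch of $N$ vectors of dimension $L$. They analyze two regimes. When $N/L\to p\in(0,1)$, a determinant test succeeds if the number of aligned queries diverges. A genie-aided test needs only three aligned queries, even when $N$ grows exponentially in $L$ at a small enough rate.

These guarantees require the aligned queries to fall in one batch. Section V of [1] points out that an attack can instead be spread over several. If every batch receives one aligned query of the right power, each batch has exactly the honest covariance statistics. Merging batches brings the aligned queries together again, but it means storing $NL$ real numbers per batch. We ask how little can be stored.

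### B. Contribution

We answer this question for all metadetectors that ignore the watermark direction, under the attack model of Section III. Let $K\ge3$ aligned queries be placed in $T$ batches, with $T-K\ge-1$ fixed. When $N$ is proportional to $L$ and the $(K-2)$-fold logarithm of $N$ diverges, the critical memory is

$$S^*=\Big(1+\frac{2}{\mathrm{SNR}}\Big)(T-K+2)\,N\log^{(K-2)}N\quad\text{nats}.\tag{1}$$

The cost per query therefore has order $\log N$ for three aligned queries, $\log\log N$ for four, and $\log\log\log N$ for five. An explicit metadetector succeeds with memory $(1+\varepsilon)S^*$. With memory $xS^*$, the two error probabilities of any metadetector sum to at least $1-x-o(1)$, whatever its computing power.

In the exponential regime, no fixed number of aligned queries brings the memory below order $NL$. Our main lemma also gives a superlinear lower bound for the one-pass needle problem with a fixed number of copies.

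Section II reviews related work, and Section III gives the model and the theorems. Section IV constructs the metadetector, and Section V proves that it is optimal. Section VI treats exponentially large batches, and Section VII concludes.

## II. Prior art

Metadetection was introduced in [2] and extended to dummy queries in [1], [3]. Related stateful defenses for classifiers keep a buffer of past queries or of their fingerprints [6], [7]. Their trade-off between detection and false positives is analyzed in [8]. We know of no earlier memory lower bound for line-search metadetection.

The closest streaming question is the *needle problem*: decide whether one symbol has been planted about $K$ times in $n$ independent uniform symbols. Braverman *et al.* [10], improving on Lovett and Zhang [9], prove that $\Omega(n/K^2)$ bits are needed, even with a constant number of passes. This bound is linear for fixed $K$, whereas Corollary 2 gives order $n\log^{(K-1)}n$ for one pass. Memory bounds for other planted structures appear in [11].

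Iterated logarithms are known from two-party sparse set disjointness. Refining a protocol of Håstad and Wigderson [12], Sağlam and Tardos [13] showed that the $r$-round cost for sets of size $n$ is $\Theta(n\log^{(r)}n)$. Our construction borrows their idea of describing ever smaller candidate sets ever more precisely. Their lower bound does not transfer directly, since their parties keep the same sets in every round while each of our batches has fresh dummies. We use a likelihood-ratio argument, which also yields the leading constant.

Compression for a single similarity test is studied in [14], [15]. The loss of a squared-correlation factor under a communication constraint is also familiar [16]. Representing a group of vectors by a quantized sum follows [17], [18], and recording the position of a maximum is winner-take-all hashing [19]. Lemma 2 uses the decorrelation-by-conditioning device of [20], [21].

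## III. Metadetection with limited memory

### A. Notation

Logarithms are natural. We put $\lambda_0=N$ and $\lambda_j=\log\lambda_{j-1}=\log^{(j)}N$, and $\log^*N$ is the least $j$ with $\lambda_j\le1$. The standard Gaussian measure is $\gamma$, mutual information is $I(\cdot\,;\cdot)$, and relative entropy is $D(\cdot\|\cdot)$. A term $O_P(1)$ is bounded in probability.

Two elementary facts will be used repeatedly. If $\lambda_k\to\infty$, then for each fixed $A>1$ and all large $N$,

$$\lambda_{i-1}\ge A\lambda_i\qquad(1\le i\le k).\tag{2}$$

If $f$ is a density with respect to a probability measure, then $x\log x\ge-1$ gives

$$\mathrm E[f\,1\{f>B\}]\le\frac{\mathrm E[f\log f]+1}{\log B}\qquad(B>1).\tag{3}$$

### B. Formalization of the metatest

In [1], an honest query is a white Gaussian host of variance $\sigma_X^2$, possibly with a watermark $\mathbf w$ added. A line search has two honest-looking endpoints. Its *interior* queries are convex combinations of the endpoints plus white Gaussian noise of variance $\sigma_N^2$. We write $\mathrm{SNR}=\sigma_X^2/\sigma_N^2\in(0,\infty)$.

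The four covariance-based metadetectors of [1] first project each query onto $\mathbf w^\perp$. We work with these projections, divided by $\sigma_X$, and let $L$ denote their dimension. Our lower bounds do not cover tests that read the discarded coordinate, such as the closeness-to-the-boundary test of [2], [3]. For a strong watermark, that coordinate can expose an interior query without any memory.

We let the attacker rescale each interior query to the honest variance. Otherwise an energy check on single queries would generally detect the attack.

*Definition 1 (Legal queries):* There are $T$ batches of $N$ queries, all independent with law $\gamma$ on $\mathbb R^L$.

*Definition 2 (Attacking queries):* Let $k=K-2\ge1$ and $W=T-k\ge1$. The attacker selects $K$ of the $TN$ positions and weights $\psi_1,\dots,\psi_k\in[\psi_0,1-\psi_0]$, where $\psi_0\in(0,1/2]$ is fixed. The first two selected positions hold the endpoints $U,V$, in either order. The others hold, in order,

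$$Z_j=\frac{\psi_jU+(1-\psi_j)V+\mathrm{SNR}^{-1/2}\,\Xi_j}{\sqrt{\psi_j^2+(1-\psi_j)^2+1/\mathrm{SNR}}}=:a_jU+b_jV+c_j\Xi_j.\tag{4}$$

The remaining positions hold dummies. The dummies, $U$, $V$ and the $\Xi_j$ are independent with law $\gamma$.

Positions and weights may be random if they are independent of these vectors. Weights driven by the answers of a correlation detector have this independence, since the answers depend only on the discarded coordinate.

Every $Z_j$ has law $\gamma$. Its covariance per coordinate with any other aligned query is at least some $\theta=\theta(\psi_0,\mathrm{SNR})>0$. Moreover,

$$a_j^2+b_j^2\ge\rho^2:=(1+2/\mathrm{SNR})^{-1},$$

with equality at $\psi_j=1/2$.

*Definition 3 (Metadetector with memory $S$):* Between batches, the metadetector keeps a state with at most $e^S$ values. The new state is an arbitrary function of the old state, the whole current batch, the batch number and a free random seed. The decision is taken on reading the last batch.

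We denote the false positive probability by $P_F$. The false negative probability, maximized over positions and weights, is $P_M$.

### C. Main results

**Theorem 1.** *Fix $\mathrm{SNR}$, $\psi_0$ and $W$. Let $N\to\infty$ with $N/L\to p\in(0,\infty)$. Let $k\ge1$ be fixed, or depend on $N$ in such a way that $\lambda_k\to\infty$. Put $S^*=WN\lambda_k/\rho^2$, as in (1).*

*(a) For every $\varepsilon>0$, a deterministic metadetector with $S\le(1+\varepsilon)S^*$ achieves $P_F+P_M\to0$.*

*(b) If $S\le xS^*$ for a fixed $x\in[0,1)$, every metadetector satisfies $\liminf(P_F+P_M)\ge1-x$. This holds even if the weights are known, provided $\psi_1=1/2$.*

The weight $\psi_1=1/2$ is the first step of ordinary bisection.

**Theorem 2.** *Fix $\mathrm{SNR}$, $\psi_0$, $W$ and $k$, and let $L\to\infty$ with $(\log N)/L\to R\in(0,\infty)$. There is a constant $C=C(k,\mathrm{SNR},R)$ such that every metadetector satisfies*

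$$P_F+P_M\ge1-\frac{CS}{NL}-o(1).$$

*If $R$ is below a positive constant depending on $\mathrm{SNR}$ and $\psi_0$, memory $O(NL)$ suffices for $P_F+P_M\to0$.*

## IV. A cascade metadetector

This section proves Theorem 1(a). A coarse summary of the early batches marks $Z_1$ together with a small fraction of the dummies. Since few queries are marked, they can be summarized much more precisely. The new summary marks $Z_2$ and far fewer dummies, and the process repeats.

### A. Construction

Fix $\varepsilon\in(0,1)$. Take disjoint sets of coordinates $C_0,\dots,C_{k-1}$ of sizes $L_j=\lfloor L/2^{j+1}\rfloor$. Since $k\le\log^*N$, we have $L_j\ge L/2^{j+2}$ for large $N$. Define

$$\tau_j=\sqrt{2(1+3\varepsilon)\lambda_{k-j+1}}\quad(1\le j\le k),\qquad t=(1+\varepsilon)\tau_1/\rho.$$

Let $\kappa$ be the expected maximum of $\ell$ independent standard normal variables. Since $\kappa^2\sim2\log\ell$, we can fix $\ell\ge2/\varepsilon$ with $\kappa^2\ge2\log\ell/(1+\varepsilon)$. Choose $q=\lfloor L_0/\ell\rfloor$ disjoint blocks of $\ell$ coordinates in $C_0$.

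- *Level-0 sketches.* Split each of the first $W$ batches into $m=\lceil N/n_0\rceil$ groups of size at most $n_0=\lfloor\kappa^2q/t^2\rfloor$. For each group, sum its queries and record the position of the largest coordinate in each block. The group's sketch is the unit vector equal to $q^{-1/2}$ at these positions. These sketches are kept to the end.
- *Level-$j$ sketches, $1\le j<k$.* In every batch, sum the $j$-marked queries, defined next. The sketch is the unit vector on $C_j$ whose entries are $L_j^{-1/2}$ times the signs of this sum, with $\operatorname{sign}0=1$. It is kept for the next $W$ batches.
- *Marks.* Only sketches of earlier batches are used. A query is 1-marked if its projection onto the span of some one or two level-0 sketches has norm at least $\tau_1$. For $j\ge1$, it is $(j+1)$-marked if its inner product with some stored level-$j$ sketch is at least $\tau_{j+1}$.
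- *Alarm.* An attack is declared if some query is $k$-marked, or if two queries in one batch have inner product at least $L^{2/3}$.

We have $n_0\to\infty$ and $m=O(\lambda_k)$. The level-0 sketches of one batch occupy

$$mq\log\ell\le(1+o(1))\frac{Nt^2\log\ell}{\kappa^2}+O(L)\le(1+o(1))(1+\varepsilon)^3(1+3\varepsilon)\frac{N\lambda_k}{\rho^2}$$

nats. The other sketches and the alarm flag occupy at most $WL+1=o(S^*)$ bits. As $\varepsilon$ is arbitrary, this gives the memory claimed in Theorem 1(a).

### B. False positive probability

Consider a query of law $\gamma$ that is independent of the earlier batches. Its projection onto a given subspace of dimension at most two has norm at least $\tau$ with probability at most $e^{-\tau^2/2}$. For large $N$, it is therefore $j$-marked with probability at most

$$(Wm)^2\lambda_{k-j}^{-1-3\varepsilon}\le\lambda_{k-j}^{-1-2\varepsilon},\tag{5}$$

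because $m=O(\lambda_k)$ and $\lambda_{k-j}\ge e^{\lambda_k}$.

By the Chernoff bound, two independent queries have inner product at least $L^{2/3}$ with probability $e^{-\Omega(L^{1/3})}$. Taking $j=k$ in (5),

$$P_F\le TN^{-2\varepsilon}+TN^2e^{-\Omega(L^{1/3})}\to0.$$

### C. False negative probability

All estimates below are uniform in the positions and weights.

Suppose an interior query shares a batch with another aligned query. Their inner product has mean at least $\theta L$ and variance at most $2L$, so the alarm is raised with probability tending to one.

Otherwise $Z_1,\dots,Z_k$ occupy distinct batches, all later than those of the endpoints. The endpoints then lie in the first $W$ batches, and the batch number of $Z_j$ lies in $[j+1,W+j]$. Hence the sketch of the batch of $Z_j$ is still stored when $Z_{j+1}$ arrives.

*The first mark.* Let the group of $U$ have size $n'\le n_0$, sum $\sqrt{n'}\,G$ and sketch $u$. Then $U-G/\sqrt{n'}$ is independent of $G$ and has covariance at most the identity. The variable $\langle u,G\rangle$ has mean $\kappa\sqrt q$ and bounded variance. Consequently

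$$\langle u,U\rangle\ge t-O_P(1).$$

Likewise $\langle u',V\rangle\ge t-O_P(1)$ for the sketch $u'$ of the group of $V$.

If the two groups coincide, then $\langle u,Z_1\rangle\ge(a_1+b_1)t-O_P(1)\ge\rho t-O_P(1)$.

If they differ, the cross terms $\langle u,V\rangle$, $\langle u',U\rangle$, $\langle u,\Xi_1\rangle$ and $\langle u',\Xi_1\rangle$ are standard normal. Also, $q\langle u,u'\rangle$ is binomial with parameters $(q,1/\ell)$, so $\langle u,u'\rangle\le\varepsilon$ with probability tending to one. The vector $v=a_1u+b_1u'$ then satisfies

$$\|v\|^2\le(1+\varepsilon)(a_1^2+b_1^2),\qquad\langle v,Z_1\rangle\ge(a_1^2+b_1^2)t-O_P(1).$$

In both cases, the projection of $Z_1$ onto the span of $u,u'$ has norm at least $\sqrt{1+\varepsilon}\,\tau_1-O_P(1)$. Since $\tau_1\to\infty$, the query $Z_1$ is 1-marked with probability tending to one.

*The later marks.* Let $1\le j<k$, and let $n_j$ count the $j$-marked queries in the batch of $Z_j$. All other queries in that batch are dummies, and $\lambda_{k-j}\le\log N$. Thus (5) gives $\mathrm E\,n_j\le2N\lambda_{k-j}^{-1-2\varepsilon}$. Except with probability $2\lambda_{k-j}^{-\varepsilon}$,

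$$n_j\le N\lambda_{k-j}^{-1-\varepsilon}.\tag{6}$$

The $j$-marks depend only on the coordinates in $C_0,\dots,C_{j-1}$. Condition on those coordinates, and suppose that $Z_j$ is $j$-marked and (6) holds. The coordinates in $C_j$ keep their original law. In each of them, the sum of the marked queries is Gaussian with variance $n_j$ and has covariance at least $\theta$ with $Z_{j+1}$.

The inner product of the level-$j$ sketch with $Z_{j+1}$ therefore has variance at most one and mean at least

$$\theta\sqrt{\frac{2L_j}{\pi n_j}}\ge c\,2^{-j/2}\lambda_{k-j}^{(1+\varepsilon)/2}\ge2\tau_{j+1},$$

where $c>0$ depends only on $\theta$ and $p$. The last step holds for large $N$ because (2) gives $\lambda_{k-j}^\varepsilon\ge2^j\lambda_k^\varepsilon$. By Chebyshev's inequality, $Z_{j+1}$ fails to be $(j+1)$-marked with probability at most $\tau_{j+1}^{-2}\le1/\lambda_{k-j}$.

Adding the failure probabilities,

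$$P_M\le o(1)+3\sum_{j=1}^{k-1}\lambda_{k-j}^{-\varepsilon}\le o(1)+3\lambda_k^{-\varepsilon}\to0.$$

This proves Theorem 1(a). ∎

## V. Limiting performance of metadetection

We first show that a batch can essentially do no more than exponentiate the likelihood ratio that the memory assigns to the line. We then bound the initial ratio with the exact constant.

### A. The effect of one batch

In this subsection $\gamma$ may be any probability measure on a Euclidean space or a finite set. Let $\Omega$ and $\mathbf Z=(Z_1,\dots,Z_k)$ have any joint law such that each $Z_j$ has law $\gamma$ and $J=I(\Omega;\mathbf Z)<\infty$. Let $g$ be the density of $(\Omega,Z_1)$ with respect to the product of its marginals.

Under $P$, there are $k$ batches of $N$ independent samples of $\gamma$, independent of $(\Omega,\mathbf Z)$. Under $Q$, a uniformly chosen entry of batch $j$ is replaced by $Z_j$, for each $j$.

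Put $H_j=(\Omega,M_1,\dots,M_j)$, where the message $M_j$ is a randomized function of $H_{j-1}$ and batch $j$. For $j<k$ it takes at most $e^{Ns}$ values, and $M_k\in\{0,1\}$ is the decision.

**Lemma 1.** *If $B_1>1$ and $B_{j+1}\ge B_j^2$ for $1\le j<k$, then*

$$Q(M_k=1)-P(M_k=1)\le Q(g>B_1)+\frac{2(J+1)}{\log B_2}+\sum_{j=1}^{k-1}\frac{2(s+1)B_j}{\log B_{j+1}}+\sum_{j=1}^{k}\sqrt{\frac{B_j}{N}}.\tag{7}$$

*The second term is omitted when $k=1$.*

*Proof:* Let $\bar P$ be the law under which $\Omega$, the batches and the messages are distributed as under $P$, while $\mathbf Z$ is independent of them and keeps its marginal law. Densities and expectations refer to $\bar P$.

Given $H_{j-1}$, divide the probability of $M_j$ when $z$ is planted in batch $j$ by its probability for an honest batch. Call this ratio $f_j(H_j,z)$. By Bayes' rule, it is also the posterior density under $P$ of a uniformly chosen entry of the batch. Write $f_j=f_j(H_j,Z_j)$, and let $Y_1,\dots,Y_N$ be the entries of the batch. Convexity and their independence give, for $j<k$,

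$$\mathrm E[f_j\log f_j]\le\frac1N\sum_{i=1}^NI_P(M_j;Y_i\mid H_{j-1})\le s.\tag{8}$$

The $Q$-law of $(H_j,\mathbf Z)$ has density $G_j=G_0f_1\cdots f_j$, where $\mathrm E[G_0\log G_0]=J$. Define

$$\mathcal G_0=\{g\le B_1\},\qquad\mathcal G_j=\mathcal G_{j-1}\cap\{G_j\le B_{j+1}\}\quad(1\le j<k),\qquad\mathcal G_k=\mathcal G_{k-1}.$$

*Step 1: the probability of leaving these events.* On $\mathcal G_0\setminus\mathcal G_1$, either $G_0>\sqrt{B_2}$ or $f_1>\sqrt{B_2}$. By (3), the first event has $Q$-probability at most $2(J+1)/\log B_2$. The pair $(H_1,Z_1)$ has density $gf_1$, so (3) and (8) give

$$Q\big(\mathcal G_0,\ f_1>\sqrt{B_2}\big)\le B_1\,\mathrm E\big[f_1\,1\{f_1>\sqrt{B_2}\}\big]\le\frac{2(s+1)B_1}{\log B_2}.$$

For $2\le j<k$, we have $G_{j-1}\le B_j\le\sqrt{B_{j+1}}$ on $\mathcal G_{j-1}$. Hence

$$Q(\mathcal G_{j-1}\setminus\mathcal G_j)\le B_j\,\mathrm E\big[f_j\,1\{f_j>\sqrt{B_{j+1}}\}\big]\le\frac{2(s+1)B_j}{\log B_{j+1}}.$$

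Thus the first three terms of (7) bound $Q(\mathcal G_k^c)$.

*Step 2: indistinguishability on these events.* Put

$$\delta_j=\sup_A\big[Q(H_j\in A,\ \mathcal G_j)-P(H_j\in A)\big].$$

Then $\delta_0=0$, since $\Omega$ has the same law under $P$ and $Q$.

Let $\phi$ be the density of the $Q$-law of $(H_{j-1},Z_j)$ restricted to $\mathcal G_{j-1}$. For $j=1$ it equals $g\,1\{g\le B_1\}$. For $j\ge2$ it is a conditional expectation of $G_{j-1}1_{\mathcal G_{j-1}}$. In both cases $0\le\phi\le B_j$ and $\mathrm E\phi\le1$.

The $Q$-law of $(H_{j-1},Y_1,\dots,Y_N)$ restricted to $\mathcal G_{j-1}$ has density

$$\frac1N\sum_{i=1}^N\phi(H_{j-1},Y_i).$$

Its conditional mean given $H_{j-1}$ is $\bar\phi=\int\phi(H_{j-1},z)\,d\gamma(z)$. By the Cauchy–Schwarz inequality, its $L^1$ distance from $\bar\phi$ is at most $\sqrt{\mathrm E\phi^2/N}\le\sqrt{B_j/N}$.

Now $\bar\phi$ is the restricted density of $H_{j-1}$, so $\mathrm E(\bar\phi-1)_+=\delta_{j-1}$. Producing $M_j$ and shrinking $\mathcal G_{j-1}$ to $\mathcal G_j$ cannot increase the excess over $P$. Therefore $\delta_j\le\delta_{j-1}+\sqrt{B_j/N}$.

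The left side of (7) is at most $Q(\mathcal G_k^c)+\delta_k$, which completes the proof. ∎

### B. What can be remembered about the first midpoint

A state may describe sums of queries, or correlate the endpoints in other ways. The next lemma shows that this gives no first-order gain when the dimension is at most proportional to the number of queries.

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent standard Gaussian vectors in $\mathbb R^L$, with $L=O(n)$. Let $M$ be a function of them with at most $e^{nr}$ values, where $r=O(\log n)$. Draw $U,V$ from the $X_i$ uniformly without replacement, and define $Z_1$ by (4) with $\psi_1=1/2$. There is a variable $\Omega$, consisting of $M$ and some of the other $X_i$, such that $I(\Omega;U,V)\le2r+o(1)$ and, for all $B>2$,*

$$\Pr(g>B)\le\frac{\rho^2r+O(1)}{\log(B/2)}+o(1).$$

*Here $g$ is the density of $(\Omega,Z_1)$ with respect to the product of its marginals.*

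*Proof:* Let $X'_1,\dots,X'_n$ be the vectors in uniformly random order. They are independent, and they are exchangeable given $M$. Put

$$r_i=I(X'_{i+1};M,X'_1,\dots,X'_i),\qquad0\le i<n.$$

The chain rule gives $\sum_ir_i\le nr$. Take $\Omega=(M,X'_1,\dots,X'_i)$, $U=X'_{i+1}$ and $V=X'_{i+2}$. By exchangeability,

$$I(U;V\mid\Omega)=r_{i+1}-r_i,\qquad I(\Omega;U,V)=r_i+r_{i+1}.$$

In particular, the $r_i$ are nondecreasing. With $b=\lfloor\sqrt n\rfloor$, we get $r_b\le nr/(n-b)=r+o(1)$. Choose $i<b$ with $r_{i+1}-r_i\le r_b/b=o(1)$. The bound on $I(\Omega;U,V)$ follows.

Given $\Omega$, the vectors $U$ and $V$ have a common law $\nu$, with $\mathrm E\,D(\nu\|\gamma)=r_i$. The mean $\mu$ of $\nu$ is the conditional expectation of the average of $X'_{i+1},\dots,X'_n$. Therefore

$$\mathrm E\|\mu\|^2\le L/(n-i)=O(1).$$

Define $\tilde Z$ like $Z_1$, but from two conditionally independent samples of $\nu$. By Pinsker's inequality, the laws of $(\Omega,Z_1)$ and $(\Omega,\tilde Z)$ are at total variation distance $\delta=o(1)$.

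We use the Shannon–Stam inequality [22]. For independent vectors $A_l$ with finite second moments and finite differential entropies, and $\sum\alpha_l^2=1$, it states that $h(\sum\alpha_lA_l)\ge\sum\alpha_l^2h(A_l)$. Apply it given $\Omega$, with coefficients $\rho/\sqrt2$, $\rho/\sqrt2$ and $\sqrt{1-\rho^2}$. Since $D(A\|\gamma)=\frac12\mathrm E\|A\|^2+\frac L2\log2\pi-h(A)$, we obtain

$$D\big(\mathrm{law}(\tilde Z\mid\Omega)\,\|\,\gamma\big)\le\rho^2D(\nu\|\gamma)+\frac{\rho^2}{2}\|\mu\|^2.$$

Let $\tilde g$ be the density of $(\Omega,\tilde Z)$ with respect to $\mathrm{law}(\Omega)\otimes\gamma$. Averaging over $\Omega$ shows that $\int\tilde g\log\tilde g\le\rho^2r+O(1)$.

Finally, $g>B$ implies $g>2\tilde g$ or $\tilde g>B/2$. Under the law of $(\Omega,Z_1)$, the first event has probability at most $2\delta$, since $g\le2(g-\tilde g)$ on it. By (3), the second has probability at most $\delta+(\rho^2r+O(1))/\log(B/2)$. ∎

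### C. Proof of Theorem 1(b)

The attacker places $U,V$ at uniformly random distinct positions in the first $W$ batches. He places $Z_j$ at a uniformly random position in batch $W+j$, and takes $\psi_1=1/2$. Our bounds will be uniform in the metadetector, so we may fix its seed.

Apply Lemma 2 to the state after batch $W$, with $n=WN$ and $r=S/(WN)\le x\lambda_k/\rho^2$. The first $W$ batches have the same law under both hypotheses. The remaining $k$ batches are therefore an instance of Lemma 1, with $s=S/N=O(\lambda_k)$ and $J\le I(\Omega;U,V)=O(\lambda_k)$.

Fix $\eta\in(0,1)$ and set $B_j=\lambda_{k-j}^{1-\eta}$. Then $\log B_{j+1}=(1-\eta)\lambda_{k-j}$, so $B_{j+1}\ge B_j^2$ for large $N$. The four terms of (7) are bounded as follows.

1. Since $\log B_1=(1-\eta)\lambda_k$, Lemma 2 bounds the first by $x/(1-\eta)+o(1)$.
2. The second is $O(\lambda_k/\lambda_{k-1})=o(1)$.
3. By (2), the third is $O\big(\lambda_k\sum_{j=1}^{k-1}\lambda_{k-j}^{-\eta}\big)=O(\lambda_ke^{-\eta\lambda_k})=o(1)$.
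4. The fourth is at most $kN^{-\eta/2}=o(1)$.

The worst-case false negative probability is at least its average over the random positions. Hence $1-P_F-P_M\le x/(1-\eta)+o(1)$. Letting $\eta\to0$ completes the proof. ∎

### D. Two consequences

**Corollary 1.** *Fix $\mathrm{SNR}$, $\psi_0$ and $W$, and let $N/L\to p\in(0,\infty)$. If $S=O(N)$ and $\log^*N-K\to\infty$, every metadetector has $P_F+P_M\ge1-o(1)$. If $S/N\to\infty$, however slowly, and $K=\log^*N+2$, some metadetector has $P_F+P_M\to0$.*

*Proof:* In the first case $\lambda_k\to\infty$ and $S=o(S^*)$, so Theorem 1(b) applies for every $x>0$.

In the second case, let $k'\ge1$ be the least index with $\lambda_{k'}\le\sqrt{S/N}$. Then $k'\le k$ and $\lambda_{k'}\to\infty$. Run the cascade with $k'$ levels over all $T$ batches. Its memory is $O(N\lambda_{k'})=o(S)$, and the analysis of Section IV applies to $Z_1,\dots,Z_{k'}$. ∎

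**Corollary 2.** *Fix $K\ge2$. A stream consists of $n$ independent uniform symbols from any finite alphabet. Under the alternative, $K$ uniformly random distinct positions are overwritten by one uniformly random symbol. Every one-pass algorithm with $o(n\log^{(K-1)}n)$ bits of memory has distinguishing advantage $o(1)$.*

*Proof:* Fix $T$, and cut the stream into $T$ blocks of length $N=\lfloor n/T\rfloor$ and a remainder. Except with probability $K^2/T+o(1)$, the copies lie in distinct blocks. Condition on which blocks these are, and fix the algorithm's random seed.

Apply Lemma 1 with $k=K-1$ and every $Z_j$ equal to the planted symbol. Let $\Omega$ be the state after the block containing the first copy. The parts of the stream without a copy are absorbed into the randomized updates.

As in (8), $J\le s=o(\lambda_k)$. With $B_j=\lambda_{k-j}^{1/2}$, inequality (3) gives $Q(g>B_1)=o(1)$. The other terms of (7) vanish as in Section V-C. Now let $T\to\infty$. ∎

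Conditioning on the number of copies gives a statement about the model of [10], where each position is overwritten independently. If the expected number of copies is bounded, one-pass algorithms with $O(n)$ bits have vanishing advantage. The matching algorithm of [10] therefore cannot extend to that range.

## VI. Exponentially large batches

The cascade relies on summaries that use far fewer than $L$ bits per query and still recognize a noisy copy. For exponentially large batches, such summaries do not exist.

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent standard Gaussian vectors in $\mathbb R^{L'}$, and let $M$ be a randomized function of them with at most $e^S$ values. Let $X$ be a uniformly chosen $X_i$. Put $\tilde X=\beta X+\sqrt{1-\beta^2}\,\Xi$, where $0<\beta<1$ and $\Xi$ is an independent standard Gaussian vector. For every integer $d\ge0$, the total variation distance between the law of $(M,\tilde X)$ and $\mathrm{law}(M)\otimes\gamma$ is at most*

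$$\frac{2(S/n+3)}{(d+1)\log(1/\beta)}+2\sqrt{\frac1n\binom{L'+d}{d}}.$$

*Proof:* Take a test $\varphi(m,\cdot)$ with values in $[0,1]$, and put $F_m(x)=\mathrm E\,\varphi(m,\beta x+\sqrt{1-\beta^2}\,\Xi)$. This averaging preserves the $\gamma$-mean and multiplies the Hermite component of degree $i$ by $\beta^i$. The projection $u_m$ of $F_m$ onto polynomials of degree at most $d$ thus satisfies $\|u_m\|_2\le1$ and $\|F_m-u_m\|_2\le\beta^{d+1}$.

Let $\hat u$ denote $u$ clipped to $[0,1]$, and put $e_m=|F_m-\hat u_m|$. Then $e_m\le1$ and $\int e_m\,d\gamma\le\beta^{d+1}$. The advantage of the test is

$$\mathrm E\Big[F_M(X)-\int F_M\,d\gamma\Big]\le\mathrm E\,e_M(X)+\beta^{d+1}+\mathrm E\sup_u\Big[\frac1n\sum_i\hat u(X_i)-\int\hat u\,d\gamma\Big],$$

where $u$ ranges over polynomials of degree at most $d$ with $\|u\|_2\le1$.

Clipping is 1-Lipschitz. Symmetrization and the contraction principle [23] therefore bound the last term by $2\,\mathrm E\sup_un^{-1}\sum_i\epsilon_iu(X_i)$, with independent uniform signs $\epsilon_i$. Expanding $u$ in an orthonormal basis and applying the Cauchy–Schwarz inequality bounds this by $2\sqrt{\binom{L'+d}{d}/n}$.

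As in (8), $I(M;X)\le S/n$. Splitting according to whether the density of $(M,X)$ exceeds $B$, and using (3),

$$\mathrm E\,e_M(X)\le\frac{S/n+1}{\log B}+B\beta^{d+1}.$$

Take $B=\beta^{-(d+1)/2}$ and use $B^{-2}\le B^{-1}\le1/\log B$. ∎

*Proof of Theorem 2:* Split the first batch into $\lfloor N/2\rfloor$ pairs, and place $(U,V)$ in a uniformly chosen pair. Place $Z_j$ uniformly in batch $W+j$. Call this experiment $Q$.

Let $Q_j$ be the experiment in which only $Z_{j+1},\dots,Z_k$ are planted, generated from endpoints that are never submitted. Then $Q_{k-1}$ is the null law. We compare $Q,Q_0,\dots,Q_{k-1}$ in turn.

*From $Q$ to $Q_0$.* Let $\Psi$ be the $k\times2$ matrix with rows $(\psi_j,1-\psi_j)$. Since $\|\Psi\|^2\le k$, the matrix $(I-\Psi\Psi^T/k)/\mathrm{SNR}$ is a covariance matrix. In each coordinate, the numerators in (4) can therefore be generated by adding noise of variance $1/(k\,\mathrm{SNR})$ to $(U,V)$, applying $\Psi$, and adding independent noise with that covariance.

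Thus $\mathbf Z$ is a randomized function of the vector $\tilde X$ of Lemma 3, with $L'=2L$ and $\beta^2=k\,\mathrm{SNR}/(1+k\,\mathrm{SNR})$. In $Q_0$, the state after the first batch has the same law as in $Q$ but is independent of $\mathbf Z$. The lemma, applied to this state, bounds the change in the alarm probability.

*From $Q_{j-1}$ to $Q_j$, for $1\le j<k$.* Put $\beta^2=a_j^2+b_j^2\le\mathrm{SNR}/(1+\mathrm{SNR})$. The standard Gaussian vector $\tilde X=(a_jU+b_jV)/\beta$ has correlation $\beta$ with $Z_j$. Given $\tilde X$, the later interior queries are independent of $Z_j$. Lemma 3, with $L'=L$ and $M$ the state after batch $W+j$, again bounds the change.

Take $d=\lfloor\alpha L\rfloor$, with $\alpha=\alpha(R)>0$ so small that $\binom{2L+d}{d}\le e^{RL/2}$ for large $L$. Each of the $k$ changes is then $O(S/(NL))+o(1)$, which proves the lower bound.

For the upper bound, store the sign vectors of all queries in the first $W$ batches, and put $\theta'=(2/\pi)\arcsin\theta$. Raise the alarm if the sign vectors of two distinct queries, current or stored, have inner product at least $\theta'L/2$.

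Hoeffding's inequality gives $P_F\le(TN)^2e^{-\theta'^2L/8}$, which vanishes when $R<\theta'^2/16$. By the case distinction at the start of Section IV-C, some interior query is compared with another aligned query. The inner product of their sign vectors has mean at least $\theta'L$, so $P_M\le e^{-\theta'^2L/8}$. ∎

## VII. Conclusions

For Gaussian queries, power-normalized line searches and metadetectors that ignore the watermark direction, we have found the memory needed to follow a search across batches. When the batch size is proportional to the dimension, it is given to first order by (1), as long as the iterated logarithm diverges. When the batch size is exponential and the search has fixed length, the memory must be of the order of the number of samples in a batch.

The results are asymptotic. Iterated logarithms grow very slowly, so lower-order terms will matter at practical sizes when $K\ge4$, and we make no numerical claims. The lower bounds also hold for metadetectors that read one query at a time, but the cascade uses access to the whole current batch. Its guarantee assumes independent dummies and positions chosen independently of the projected queries. We have not determined the memory needed against an attacker who designs the dummies to corrupt the sketches.
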